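# The Maximal Code Size of Strictly Positive Full-Row-Rank Permutation Channels Beyond the Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal code size $M^*(n,\epsilon)$ of noisy permutation channels whose matrix is strictly positive and has linearly independent rows. The average error probability $\epsilon$ is bounded away from one, and $n$ is at least a constant times $\ln(e/\epsilon)$. For two inputs, a closed formula gives $M^*$ to within one message; for fixed $\epsilon$ it is exact at all but $O(\sqrt N)$ of the first $N$ blocklengths. For any number of inputs, we express $\log M^*$ through the optimal density of Gaussian constellations, with a remainder $O((\ln(e/\epsilon)/n)^{1/3})$ that is uniform in $\epsilon$. For three inputs and fixed $\epsilon$, the remainder is $O(n^{-1/2})$, and this order is exact when $\epsilon$ is close to one.

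## I. Introduction

A *noisy permutation channel* sends a word through a discrete memoryless channel (DMC) $W$ and then shuffles the letters uniformly. Put $\ell=\operatorname{rank}(W)-1$. Makur [1] showed that $n^{\ell/2-o(1)}$ messages can be sent reliably in $n$ letters. Tang and Polyanskiy [2] proved that the exponent is optimal for strictly positive $W$.

Finite blocklength theory [3] asks for more than the exponent. For strictly positive, full-rank square matrices, Feng, Li, Lv and Jin [4] obtained
$$\log M^*(n,\epsilon)\ge \ell\log\frac{\sqrt n}{-\ell\,\Phi^{-1}\big(\epsilon/(\ell^2+\ell)\big)}+\log\lambda+\theta \tag{1}$$
for large $n$, where $\lambda$ is a volume ratio and $\theta$ is an unspecified constant. Their later paper [5] gives lower and upper approximations with $o(1)$ remainders for strictly positive channels of any rank. Its two constants are not claimed to agree.

Even matching constants would leave $o(n^{\ell/2})$ messages undetermined, and would say nothing when $\epsilon$ decreases with $n$. We address both points for strictly positive $W$ with linearly independent rows, a class that contains the channels of [4]. For $\epsilon\le\epsilon_1<1$ and $n\ge K\ln(e/\epsilon)$, with $K=K(W,\epsilon_1)$, we prove
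$$\log M^*(n,\epsilon)=\frac\ell2\log n+\log\big(J\rho_\ell(\epsilon)\big)+O\bigg(\Big(\frac{\ln(e/\epsilon)}{n}\Big)^{1/3}\bigg). \tag{2}$$
Here $J$ is an explicit volume, and $\rho_\ell(\epsilon)$ is the best density of a constellation with error probability $\epsilon$ in standard Gaussian noise.

With two inputs we determine the integer $M^*$ itself, up to a vanishing term under the floor. For the binary symmetric channel (BSC) with crossover probability $0<\delta<1/2$, in the same range,
$$M^*(n,\epsilon)=\left\lfloor\frac{(1-2\delta)\sqrt n}{2z\sqrt{\delta(1-\delta)}}+1+\frac{\epsilon}{2z\phi(z)}+O\Big(\frac z{\sqrt n}\Big)\right\rfloor,\qquad z=-\Phi^{-1}(\epsilon/2). \tag{3}$$
With three inputs and fixed $\epsilon$, we reduce the remainder in (2) to $O(n^{-1/2})$.

Several ingredients are known. The fixed-composition covariance appears in [5] and in Shvets's work on shuffled data [6]. Unconstrained Gaussian constellations are studied in [7], [8]. Cutting a curved space into nearly flat cells is standard in quantization theory [9]. Our three-input codes are modeled on low-angle grain boundaries in crystals [10], [11].

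Section II describes the model. Section III gives bounds on the error probability and constructs message sets. Section IV states and proves the approximations, and Section V concludes.

### A. Motivation

Multipath networks and DNA storage deliver symbols without their order [1], [2]. Since the code size is only polynomial in $n$, it is small at practical lengths. In the example of Section IV-C, the formula predicts about a dozen messages for a thousand letters. Single messages therefore matter, and so does uniformity in the target error probability.

### B. Notation

We write $\phi$ for the standard Gaussian density in any dimension, $\Phi$ for the normal distribution function, and $\mathrm{TV}$ for total variation distance. The symbol $|\cdot|$ denotes a norm, a cardinality or a volume, and $B(x,r)$ is a Euclidean ball. Throughout,
$$R=\sqrt n,\qquad \zeta=\sqrt{\ln(e/\epsilon)},\qquad 0<\epsilon\le\epsilon_1<1.$$
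The letters $K$ and $b$ denote large and small positive constants that may change between occurrences. Unless stated otherwise, these and the constants in $O(\cdot)$ and $\asymp$ depend only on $W$ and $\epsilon_1$.

## II. System Model

The alphabets are $\mathcal X=\{0,\dots,\ell\}$ and $\mathcal Y=\{0,\dots,m\}$. One of $M$ equiprobable messages is encoded, possibly at random, as a word in $\mathcal X^n$. The decoder sees the output of $W^n$ in uniformly random order. Let $\epsilon^*(n,M)$ be the least average error probability, and let
$$M^*(n,\epsilon)=\max\{M:\epsilon^*(n,M)\le\epsilon\}.$$
Deleting the worst message shows that $\epsilon^*$ is nondecreasing in $M$.

Except in Theorem 1, we assume:

**(A)** $W$ is strictly positive, and its $\ell+1\ge2$ rows are linearly independent.

An extra input whose row is a mixture of the others can be simulated by the encoder. The results thus extend to strictly positive channels whose rows have a simplex as convex hull, including all those of rank two.

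Let $\Delta=\{p\in\mathbb R^\ell:p_i\ge0,\ \sum_ip_i\le1\}$ and $p_0=1-\sum_{i\ge1}p_i$. Put $W_x=(W(y|x))_{y=1}^m$ and $q(p)=\sum_xp_xW_x=W_0+Ap$. The matrix $A$ has rank $\ell$. Define
$$\Sigma(p)=\sum_xp_x\big(\operatorname{diag}W_x-W_xW_x^\top\big),\quad G(p)=A^\top\Sigma(p)^{-1}A,\quad J=\int_\Delta\sqrt{\det G(p)}\,dp. \tag{4}$$
Both matrices are smooth and positive definite near $\Delta$.

The vector of counts of the outputs $1,\dots,m$ is a sufficient statistic. Its law $P_p$ depends only on the input type $p\in\Delta\cap n^{-1}\mathbb Z^\ell$. For nonnegative integrable functions on a common space, define
$$\mathcal E(f_1,\dots,f_M)=\int\Big(\sum_if_i-\max_if_i\Big).$$
This is the minimum over decoders of $\sum_i\int_{\{\text{decision}\ne i\}}f_i$. Deterministic encoders suffice for average error, so
$$M\epsilon^*(n,M)=\min_{p_1,\dots,p_M}\mathcal E(P_{p_1},\dots,P_{p_M}), \tag{5}$$
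where types may repeat.

The functional $\mathcal E$ is homogeneous, and it is nondecreasing and $1$-Lipschitz in each $f_i\in L^1$. It does not decrease when one Markov kernel is applied to all the $f_i$. Its value on a list is at least the sum of its values on the parts of any partition of that list.

## III. New Bounds on Rate

### A. Binary-Input Channels

For i.i.d. codewords, [4, Lemma 1] reduces the error event to comparisons with neighbors. With two inputs, an exact identity of this kind holds for all deterministic codes.

**Theorem 1.** *For every binary-input DMC, with zero entries allowed, and all $n\ge1$, $M\ge2$,*
$$\epsilon^*(n,M)=\frac1M\min_{0\le k_1\le\dots\le k_M\le n}\ \sum_{i=1}^{M-1}\Big(1-\mathrm{TV}\big(P_{k_i/n},P_{k_{i+1}/n}\big)\Big). \tag{6}$$

*Proof.* By continuity we may take $W$ strictly positive. Fix $y^n$ and put $r_i=W(y_i|1)/W(y_i|0)$. An input of weight $k$ produces $y^n$ with probability
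$$\binom nk^{-1}e_k(r_1,\dots,r_n)\prod_iW(y_i|0),$$
where $e_k$ is the elementary symmetric polynomial. Newton's inequalities [12, Theorem 51] say that $e_k/\binom nk$ is log-concave in $k$. The likelihoods $a_1,\dots,a_M$ of codewords ordered by weight are therefore unimodal. For such a sequence, $\sum_ia_i-\max_ia_i=\sum_{i<M}\min(a_i,a_{i+1})$. Sum over $y^n$ and use (5). ∎

An optimal code is thus a shortest path with $M-1$ steps on $n+1$ vertices.

### B. Achievability and Converse Bounds

Fix a diffeomorphism $\pi$ from a neighborhood of $\Delta$ onto an open subset of $\mathbb R^\ell$. Let $g$ be the metric $G$ in the new coordinates, so that $G=D\pi^\top g(\pi)D\pi$. Extend $g$ from a neighborhood of $\pi(\Delta)$ to a smooth metric that equals $I$ outside a compact set. Put
$$|h|_x^2=h^\top g(x/R)h,\qquad d\nu=\sqrt{\det g(x/R)}\,dx.$$
Then $\nu(R\pi(\Delta))=JR^\ell$. We place the type $p$ at $c=R\pi(p)$. Every point of $R\pi(\Delta)$ is within $O(1/R)$ of such a point.

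**Lemma 1.** *There are a constant $K$ and odd polynomials $H_p$ on $\mathbb R^m$, of degree at most three and with coefficients smooth in $p$, with the following property. For $(x,w)\in\mathbb R^\ell\times\mathbb R^{m-\ell}$, write $y=(x-c,w)$ and*
$$f_p^\pm(x,w)=\frac{\sqrt{\det g(c/R)}}{(2\pi)^{m/2}}\exp\Big(-\frac{|x-c|_c^2+|w|^2}2+\frac{H_p(y)}R\pm\frac{K(1+|y|)^4}{R^2}\Big)1\{|y|\le\gamma R\}.$$
*For every small $\gamma>0$ there is $b>0$ such that, for large $n$ and all lists of types,*
$$\mathcal E(f^-_{p_1},\dots,f^-_{p_M})\le\mathcal E(P_{p_1},\dots,P_{p_M})\le\mathcal E(f^+_{p_1},\dots,f^+_{p_M})+Me^{-bn}. \tag{7}$$

The proof is in Appendix A. We always take $\gamma$ so small that $f_p^\pm\le Ke^{-b|y|^2}$.

We also need charts that flatten the metric. Choose $x_0$ and a matrix $F$ with $F^\top F=g(x_0/R)$. Let $\Gamma=O(1/R)$ be the Christoffel symbols of $g(\cdot/R)$ at $x_0$, and set
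$$\psi(x)=F\big(h+\tfrac12\Gamma(h,h)\big),\qquad h=x-x_0. \tag{8}$$
The identity $\partial_kg_{ij}=\sum_l(g_{il}\Gamma^l_{kj}+g_{jl}\Gamma^l_{ki})$ gives
$$D\psi(x)^\top D\psi(x)=g(x/R)+O(|h|^2/R^2). \tag{9}$$

### C. Message Sets from Gaussian Constellations

A *periodic constellation* is a finite union of cosets of a lattice in $\mathbb R^\ell$, with repetitions allowed. Let $\rho=\rho_\ell(\epsilon)$ be the supremum of the densities of those whose average error probability is at most $\epsilon$, under standard Gaussian noise and nearest-point decoding.

The lattice $K\zeta\mathbb Z^\ell$ has error probability at most $\epsilon/2$. Conversely, the sphere bound [8] says that a constellation of density $\rho'$ has error probability at least the Gaussian mass outside the centered ball of volume $1/\rho'$. Hence $\rho\asymp\zeta^{-\ell}$.

For a finite list $C$ of points of $U\subset\mathbb R^\ell$, put
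$$\mathcal E_U(C)=|C|-\int_U\max_{c\in C}\phi(x-c)\,dx.$$
This is the sum of the error probabilities when outputs outside $U$ count as errors. If $\partial U$ is covered by $\mathcal N$ balls of radius $\zeta$, then summing over these balls gives, for a large constant $K_1$,
$$\int_{\operatorname{dist}(x,\partial U)\ge K_1\zeta}e^{-\operatorname{dist}(x,\partial U)^2/4}\,dx\le\epsilon\mathcal N. \tag{10}$$

**Lemma 2.** *Let $U$ be a bounded Borel set whose boundary is covered by $\mathcal N\ge1$ balls of radius $\zeta$, and let $t\in[0,1]$. There is a random $b\zeta$-separated set $C\subset U$ with*
$$\mathbb E|C|\ge(1-t)\rho|U|-K\mathcal N,\qquad \mathbb E\big[\mathcal E_U(C)-\epsilon|C|\big]\le\epsilon\big(K\mathcal N-bt\rho|U|\big).$$

*Proof.* Take a periodic constellation $\mathcal P$ with error probability at most $\epsilon$ whose density $\rho'$ satisfies $\rho'|U|\ge\rho|U|-1$. Pass to a period lattice of minimum distance at least $\zeta$, and move the cosets so as to minimize the error probability.

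We first show that $\mathcal P$ is then separated. Since $\rho'=O(\zeta^{-\ell})$, some point is at distance at least $2r$ from $\mathcal P$, where $r=b\zeta\le\zeta/2$. Suppose that two points of different cosets are at distance $s$. Removing one of these cosets lowers the integral of $\max_c\phi(x-c)$ over a period by at most $1-2\Phi(-s/2)$. Reinserting it at the distant point raises the integral by at least
$$\int_{|x|\le r}\big(\phi(x)-(2\pi)^{-\ell/2}e^{-r^2/2}\big)dx\ge\max\{b,\,1-Ke^{-b\zeta^2}\}.$$
Minimality forces $s\ge b\zeta$, with a smaller $b$.

Use $\mathcal P$ with probability $1-t$, and the lattice $K\zeta\mathbb Z^\ell$ otherwise. Shift it uniformly over a period, and keep the points of $U$ at distance at least $K_1\zeta$ from $\partial U$. This discards a volume $O(\mathcal N\zeta^\ell)$.

Decode with the Voronoi cells of the whole constellation. All cosets contribute the same expected number of points. The expected sum of the errors is therefore at most $\epsilon$ times the expected size in the first case, and at most $\epsilon/2$ times it in the second. By (10), outputs leaving $U$ add $O(\epsilon\mathcal N)$. ∎

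## IV. Gaussian Approximation

### A. Main Results

**Theorem 2.** *Assume* (A) *and fix $\epsilon_1<1$. There is $K$ such that, for all $0<\epsilon\le\epsilon_1$ and $n\ge K\ln(e/\epsilon)$,*
$$\left|\log\frac{M^*(n,\epsilon)}{J\rho_\ell(\epsilon)\,n^{\ell/2}}\right|\le K\Big(\frac{\ln(e/\epsilon)}n\Big)^{1/3}.$$

**Theorem 3.** *Assume* (A) *with two inputs, and fix $\epsilon_1<1$. There is $K$ such that the following hold.*

*(a) Uniformly in $n,M\ge K$,*
$$\epsilon^*(n,M)=2\Big(1-\frac1M\Big)\Phi\Big(-\frac{J\sqrt n}{2(M-1)}\Big)\exp\Big(O\Big(\frac1n+\frac n{M^4}\Big)\Big).$$

*(b) Put $z=-\Phi^{-1}(\epsilon/2)$ and*
$$\bar M=\frac{J\sqrt n}{2z}+1+\frac\epsilon{2z\phi(z)}.$$
*Uniformly in $0<\epsilon\le\epsilon_1$ and $n\ge K\ln(e/\epsilon)$,*
$$M^*(n,\epsilon)=\big\lfloor\bar M+O(z/\sqrt n)\big\rfloor\quad\text{and}\quad\big|M^*(n,\epsilon)-\lfloor\bar M\rfloor\big|\le1.$$
*For fixed $\epsilon$, we have $M^*(n,\epsilon)=\lfloor\bar M\rfloor$ for all but $O_\epsilon(\sqrt N)$ integers $n\le N$.*

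**Theorem 4.** *Assume* (A) *with three inputs, and fix $\epsilon\in(0,1)$. Let $v$ be the area of the centered regular hexagon of standard Gaussian mass $1-\epsilon$. Then*
$$M^*(n,\epsilon)=Jn/v+O_\epsilon(\sqrt n).$$
*There is $\epsilon_0(W)<1$ such that, if $\epsilon\ge\epsilon_0(W)$, then $M^*(n,\epsilon)\ge Jn/v+b\sqrt n$ for all large $n$.*

We need three auxiliary results. The first is proved in Appendix B. For adjacent types in the interior of $\Delta$, an expansion of this accuracy is given in [6].

**Lemma 3.** *Let $\ell=1$. For types $p\le p'$, put $s=R\int_p^{p'}\sqrt G$. If $n\ge K$ and $s\le bR$, then*
$$1-\mathrm{TV}(P_p,P_{p'})=2\Phi(-s/2)\exp\big(O((1+s)^4/n)\big).$$

The second consists of the two classical steps in the proof of Fejes Tóth's theorem on sums of moments, specialized to the weight $1-e^{-r^2/2}$.

**Lemma 4 ([13], [14]).** *For real $v>0$ and $k\ge3$, put*
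$$h(v,k)=\frac k\pi\int_0^{\pi/k}\Big(1-\exp\frac{-v}{2k\tan(\pi/k)\cos^2\vartheta}\Big)d\vartheta.$$
*For integer $k$, this is the Gaussian mass of the centered regular $k$-gon of area $v$, and no convex $k$-gon of area $v$ has larger mass. The function $h$ is jointly concave.*

The third is proved in Appendix C.

**Lemma 5.** *Let $\ell=2$, use the identity coordinates, and fix $a_0>0$. There is $K=K(W,a_0)$ such that, for $0<a\le a_0$ and $R\ge Ka$, some $C\subset R\Delta$ satisfies*
$$|C|\le\frac{JR^2}{a^2}+\frac{KR}a,\qquad \frac1{2\pi}\int_{R\Delta}\max_{c\in C}e^{-|x-c|_x^2/2}\,d\nu\ge h(a^2,6)\frac{JR^2}{a^2}-KaR.$$

*Proof of Theorem 3.* (a) Put $\beta(s)=2\Phi(-s/2)$, $\bar s=JR/(M-1)$ and $\eta=(1+\bar s)^4/n$. Then $\eta=O(1/n+n/M^4)$. For large $n$ and $M$, Lemma 3 covers all gaps $s\le\bar s+3$.

The function $\beta$ is convex and decreasing on $[0,\infty)$. Its tangent $T$ at $\bar s$ vanishes at
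$$\bar s+2\Phi(-\bar s/2)/\phi(\bar s/2)<\bar s+3.$$
Every pair of types thus satisfies $1-\mathrm{TV}\ge e^{-K\eta}T(s)$, because the right side is negative when $s>\bar s+3$. The gaps of any code sum to at most $JR$. Hence (6) gives $M\epsilon^*\ge e^{-K\eta}(M-1)\beta(\bar s)$.

For the opposite bound, take $M$ points equally spaced in arclength, including both endpoints, and round them to types. The gaps satisfy $s_i=\bar s+O(1/R)$ and $\sum_i(s_i-\bar s)=0$. In this range $\beta''=O((1+\bar s)^2\beta(\bar s))$. The linear terms cancel, so $\sum_i\beta(s_i)\le e^{K\eta}(M-1)\beta(\bar s)$. Lemma 3 and (6) now give (a).

(b) Put $a=JR/(2z)$ and $r=2z\phi(z)/\epsilon$. Since $z\asymp\zeta$, the number $a$ is large and $r\asymp z^2$. Consider an integer $M=a+1+t$ with $t$ bounded. Then
$$\frac{JR}{2(M-1)}=z\Big(1-\frac ta+O(a^{-2})\Big),\qquad \frac1n+\frac n{M^4}=O\Big(\frac{z^2}{a^2}\Big).$$
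The second derivative of $\ln\Phi$ is bounded, so (a) yields
$$\ln\frac{\epsilon^*(n,M)}\epsilon=\frac{rt-1}a+O\Big(\frac{z^2}{a^2}\Big)=\frac ra\big(M-\bar M+O(1/a)\big).$$
This is negative at $M=\lfloor\bar M-K/a\rfloor$ and positive at $M=\lfloor\bar M+K/a\rfloor+1$. Monotonicity of $\epsilon^*$ proves the first two claims.

For fixed $\epsilon$, the increments of $\bar M$ in $n$ have order $n^{-1/2}$. Each integer is therefore within $K/a$ of $\bar M$ for only $O_\epsilon(1)$ blocklengths. Only $O_\epsilon(\sqrt N)$ integers occur for $n\le N$. ∎

*Proof of Theorem 2.* On the line, a gap $s$ contributes $\beta(s)$ to the total error. Convexity gives $\rho_1(\epsilon)=1/(2z)$, so the case $\ell=1$ follows from Theorem 3.

Let $\ell\ge2$, use the identity coordinates, and put
$$\eta=(\zeta/R)^{2/3},\qquad L=\zeta/\eta,\qquad M_0=\rho JR^\ell\asymp(R/\zeta)^\ell.$$
Then $\eta$ is small, $L^2/R^2=\eta$, and $1\le\eta R\le L$. We must show that $M^*=M_0(1+O(\eta))$.

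*Flattening.* A grid of cubes of side $L$ partitions $R\Delta$ into $O((R/L)^\ell)$ convex cells $U_j$. Let $\psi_j$ be a chart (8) at the center of the $j$th cube. On the concentric cube of side $3L$, it is bi-Lipschitz and satisfies (9) with error $O(\eta)$.

Let $c\in U_j$, and let $p$ be a type with $|Rp-c|=O(1/R)$. The part of $f_p^\pm$ with $|y|>\eta R$ has mass at most $Ke^{-b\zeta^2/\eta}\le\epsilon\eta$. Also $e^{-bn}\le\epsilon\eta$. In the variable $y'=(\psi_j(x)-\psi_j(c),w)$, the remaining part has density
$$\phi(y')\exp\big(O(\eta(1+|y'|^2))\big).$$
Hence there are $\sigma_\pm=1+O(\eta)$ such that, in this variable and up to $L^1$ errors $O(\epsilon\eta)$,
$$f_p^+\le(1+K\eta)\,\sigma_+^{-m}\phi(y'/\sigma_+),\qquad f_p^-\ge(1-K\eta)\,\sigma_-^{-m}\phi(y'/\sigma_-). \tag{11}$$
The factor in $w$ is common to all codewords and integrates to one.

For either sign, put $\Omega_j=\psi_j(U_j)/\sigma_\pm$. Its boundary is covered by $\mathcal N_j=O((L/\zeta)^{\ell-1})$ balls of radius $\zeta$, and
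$$\rho\sum_j|\Omega_j|=M_0(1+O(\eta)),\qquad\sum_j\mathcal N_j=O(\eta M_0). \tag{12}$$

*Achievability.* Use $\sigma_+$, and apply Lemma 2 in each $\Omega_j$ with $t=K_2\eta$, where $K_2$ is chosen last. Put $N_j=|C_j|$ and $X_j=\mathcal E_{\Omega_j}(C_j)-\epsilon N_j$. By (12),
$$\sum_j\mathbb EN_j\ge(1-t-K\eta)M_0,\qquad\sum_j\mathbb EX_j\le(K-bK_2)\epsilon\eta M_0. \tag{13}$$

We now fix the sets $C_j$. By the Shapley–Folkman lemma [15], a sum of points from the convex hulls of planar sets can be rewritten so that all but two summands lie in the sets themselves. Apply it to the means of the vectors $(N_j,X_j)$, and leave the two exceptional cells empty. Separation gives $N_j=O((L/\zeta)^\ell)$, which is $O(\eta M_0)$ because $\ell\ge2$. Also $X_j\ge-\epsilon N_j$. We thus obtain deterministic sets satisfying (13) with a larger $K$. Their total size $N$ is $O(M_0)$.

Pull these points back to $R\Delta$ and round them to types. When $x\in U_j$, decode to the point of $C_j$ nearest to $\psi_j(x)/\sigma_+$. By (7) and (11),
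$$N\epsilon^*(n,N)\le(1+K\eta)\Big(\epsilon N+\sum_jX_j\Big)+K\epsilon\eta N\le\epsilon N$$
once $K_2$ is large. Hence $M^*\ge M_0(1-O(\eta))$.

*Converse.* Use $\sigma_-$. Take a code of size $M=\min\{M^*,\lfloor2M_0\rfloor\}$ with error probability at most $\epsilon$. Let $C_j\subset\Omega_j$ be the image of its codewords in $U_j$, and let $\Omega_j^+$ be the $K_1\zeta$-neighborhood of $\Omega_j$. The partition property of $\mathcal E$, together with (7), (11) and (10), gives
$$\sum_j\mathcal E_{\Omega_j^+}(C_j)\le\epsilon M+K\epsilon\eta M_0.$$

Enclose the sets $\Omega_j^+$ in congruent cubes $B_j$ of side $O(L)$, with $|B_j|\ge2|\Omega_j^+|$. Fill each $B_j\setminus\Omega_j^+$ by Lemma 2 with $t=K_2\eta$. For large $K_2$, the expected total error in all cubes is strictly less than $\epsilon$ times the expected number of points.

Place many independent copies of these cubes in a row, and tile space with the resulting box. By the law of large numbers, this gives periodic constellations with error probability at most $\epsilon$ and density arbitrarily close to the expected density. By the definition of $\rho$,
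$$M+(1-t)\rho\sum_j|B_j\setminus\Omega_j^+|-K\eta M_0\le\rho\sum_j|B_j|.$$
Here $\rho\sum_j|B_j|=O(M_0)$ and $\rho\sum_j|\Omega_j^+|=M_0(1+O(\eta))$. Hence $M\le M_0(1+O(\eta))$. This is less than $\lfloor 2M_0\rfloor$, so $M=M^*$. ∎

*Proof of Theorem 4.* Constants may depend on $\epsilon$, except in the last part. Define
$$S(C)=\frac1{2\pi}\int_{\mathbb R^2}\max_{c\in C}e^{-|x-c|_x^2/2}\,d\nu.$$
The kernel centered at $c$, multiplied by $\phi(w)$, is within $O(1/R)$ of $f_p^\pm$ in $L^1$ when $c=R\pi(p)$. It is also Lipschitz in $c$ in that norm. Thus (5) and (7) give
$$M\big(1-\epsilon^*(n,M)\big)=\max_{C\subset R\pi(\Delta),\ |C|\le M}S(C)+O(M/R). \tag{14}$$

*Achievability.* Apply Lemma 5 with $a_0^2=v+1$ and $a^2=v+K_2/R$. For $M=\lfloor JR^2/a^2+KR/a\rfloor$, (14) gives $1-\epsilon^*(n,M)\ge h(a^2,6)-O(1/R)$. Since $\partial_vh>0$, this exceeds $1-\epsilon$ for large $K_2$. Moreover, $M=Jn/v+O(R)$.

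*Converse.* A smooth metric on a neighborhood of a closed triangle has global isothermal coordinates [16, Ch. 5]. We may therefore take $g$ to be a scalar function times $I$. The maximum in $S$ is then attained at the nearest codeword in Euclidean distance.

By Lemma 4, the tangent plane at $(v,6)$ gives
$$h(v',k)\le\mu+\lambda v'+\kappa(k-6),\qquad\mu+\lambda v=1-\epsilon.$$
Here $\lambda>0$, and $\kappa\ge0$ because $h\ge0$ for all $k$. Strict concavity in $v$ and $h(0,6)=0$ give $0<\mu<1$.

Let $C\subset R\pi(\Delta)$ maximize $S(C)-\mu|C|$. Deleting one of two points at distance $s$ lowers $S$ by $O(s)$, so $C$ is $b$-separated. Adding a point at distance at least $r$ from $C$ raises $S$ by at least $1-Ke^{-br^2}-O(1/R)$. So, for a constant $r$, every point of $R\pi(\Delta)$ is within $r$ of $C$.

Call $c\in C$ *inner* if $B(c,2r)\subset R\pi(\Delta)$. By separation, there are $O(R^2)$ inner points and $O(R)$ others. The Voronoi cell $V_c$ of an inner point lies within distance $r$ of $c$, so the metric varies by $O(1/R)$ on it. If it has $k_c$ sides, it contributes at most
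$$\mu+\lambda\nu(V_c)+\kappa(k_c-6)+O(1/R)$$
to $S(C)$. Every other cell contributes $O(1)$.

By Euler's formula, the cells have at most $6|C|$ sides in total. Hence the sum of $k_c-6$ over the inner points is at most $KR$. It follows that $S(C)-\mu|C|\le\lambda JR^2+KR$, and the same bound holds for every other codebook. With $M=M^*$, (14) becomes $\lambda vM\le\lambda JR^2+KR+KM/R$. Thus $M^*\le Jn/v+O(R)$.

*Sharpness.* Now constants depend only on $W$. Put $a=\sqrt v$, which tends to zero as $\epsilon\to1$, and $M_0=Jn/v$. Take $C$ from Lemma 5 with $a_0=1$, and let $R\ge1/a$. Since $2\pi h(a^2,6)/a^2\ge1-Ka^2$, that lemma gives $\int_{R\Delta}\min\{1,\operatorname{dist}(x,C)\}^2dx\le Ka^2R^2$. By Cauchy–Schwarz,
$$\int_{R\Delta}\min\{1,\operatorname{dist}(x,C)\}\,dx\le KaR^2. \tag{15}$$

Add codewords at unit spacing along one side of $R\Delta$, and round each codeword $c$ to a type $p$. The size is at most $M_0+KR/a$. Since $H_p$ is odd, $\iint f_p^+=1+O(R^{-2})$ and
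$$\int f_p^+\,dw=\frac{\sqrt{\det g(x/R)}}{2\pi}e^{-|x-c|_x^2/2}+O\Big(\frac{\min\{1,|x-c|\}}R+\frac1{R^2}\Big). \tag{16}$$
By (7), the success probabilities sum to at least $\int\max_p\big(\int f_p^+dw\big)dx-O(a^{-2})$.

By Lemma 5, (15) and (16), the triangle contributes at least $(1-\epsilon)M_0-KaR$ to this integral. The unit strip outside the chosen side contributes at least $2bR$. For small $a$ and large $n$, the sum therefore exceeds $(1-\epsilon)M_0+bR$.

Since $1-\epsilon\le a^2$, the integer $M=\lfloor M_0+bR/(1-\epsilon)\rfloor$ exceeds the size of the code when $a$ is small. Padding with messages that are never decoded gives a code of size $M$ with error probability at most $\epsilon$. ∎

### B. BSC and BEC Permutation Channels

For the BSC with $0<\delta<1/2$, (4) gives $J=(1-2\delta)/\sqrt{\delta(1-\delta)}$, and Theorem 3 gives (3). In particular, for fixed $\epsilon$, equality holds in (1) with
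$$\theta=-\log\big(2\sqrt{\delta(1-\delta)}\big)+O_\epsilon(n^{-1/2}).$$

The binary erasure channel (BEC) violates (A), so Theorem 3 does not apply. Theorem 1 still gives its optimal error probability at every blocklength.

### C. Numerical Example

Take $\delta=0.11$ and $\epsilon=10^{-3}$, as in [4]. Then $z\approx3.2905$ and
$$\bar M\approx0.3788\sqrt n+1.0855.$$
The approximation (1) without $\theta$ gives about $0.2370\sqrt n$ messages. The leading terms differ by about $0.68$ bit.

## V. Conclusion and Discussion

Under (A), and for $\epsilon$ bounded away from one, the Gaussian approximation holds with a relative error controlled by $\ln(e/\epsilon)/n$ alone. With two inputs, it determines the code size to within one message once this ratio is small. With three inputs and fixed $\epsilon$, it leaves $O(\sqrt n)$ messages undetermined.

We have not made the constants $K$ explicit, and we do not claim that the exponent $1/3$ is optimal. The density $\rho_\ell$ is evaluated only for $\ell\le2$. Apart from Theorem 1 and the extension noted in Section II, zero entries and dependent rows are not treated.

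## Appendix A. Proof of Lemma 1

*Local probabilities.* We use the saddlepoint method [17]. Put
$$\Lambda_p(\vartheta)=\sum_xp_x\ln\Big(W(0|x)+\sum_{y=1}^mW(y|x)e^{\vartheta_y}\Big).$$
For small $u$, the equation $\nabla\Lambda_p(\vartheta)=q(p)+u$ has a small solution, smooth in $(p,u)$. At this solution set $\Sigma'=\nabla^2\Lambda_p(\vartheta)$ and
$$\mathcal I(p,u)=\langle\vartheta,q(p)+u\rangle-\Lambda_p(\vartheta)=\tfrac12u^\top\Sigma(p)^{-1}u+O(|u|^3).$$

Let $t=n(q(p)+u)\in\mathbb Z^m$. Then $e^{n\mathcal I}P_p(t)$ is the probability that the tilted count vector equals its mean. The tilted rows are uniformly positive. So the centered characteristic function is at most $e^{-bn|\xi|^2}$ in modulus on $[-\pi,\pi]^m$. Near zero it equals
$$e^{-n\xi^\top\Sigma'\xi/2}\big(1+\mathrm in\,c_3(\xi)\big)+O\big((n|\xi|^4+n^2|\xi|^6)e^{-bn|\xi|^2}\big),$$
where $c_3$ is a cubic form. The odd term integrates to zero, and Fourier inversion gives
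$$P_p(t)=\tilde f_p(t)\big(1+O(1/n)\big),\qquad\tilde f_p(t)=(2\pi n)^{-m/2}(\det\Sigma')^{-1/2}e^{-n\mathcal I(p,u)}.$$
The function $\tilde f_p$ is defined for real $t$ as well.

*Passing to densities.* We compare the two models by jittering and rounding, as in [18], with kernels that both have mean zero. Let $\kappa(\theta)=\prod_i(1-|\theta_i|)^+$. Jittering adds noise of density $\kappa$. Rounding sends $t$ to $k\in\mathbb Z^m$ with probability $\kappa(t-k)$.

The first two derivatives of $\ln\tilde f_p$ are $O(|u|+1/n)$ and $O(1/n)$. Hence, for bounded $\theta$,
$$\tilde f_p(t+\theta)=\tilde f_p(t)\big(1+\langle\nabla\ln\tilde f_p(t),\theta\rangle+O(|u|^2+1/n)\big).$$
The linear term vanishes under either kernel.

Let $\mathcal D_p$ be any Borel set with $\{|u|\le b\gamma\}\subset\mathcal D_p\subset\{|u|\le K\gamma\}$, and put
$$\tilde f_p^\pm=\tilde f_p\,e^{\pm K(|u|^2+1/n)}1_{\mathcal D_p}.$$
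For large $K$, rounding $\tilde f_p^-$ gives a function that is at most $P_p$. Jittering $P_p$ gives a density that is at most $\tilde f_p^+$ on $\mathcal D_p$. By Hoeffding's inequality, that density has mass at most $e^{-bn}$ outside $\mathcal D_p$, with $b$ depending on $\gamma$. The properties of $\mathcal E$ now give (7) with $\tilde f^\pm$ in place of $f^\pm$.

*Coordinates.* Gram–Schmidt gives a smooth $m\times(m-\ell)$ matrix $B(p)$ with $B^\top\Sigma^{-1}A=0$ and $B^\top\Sigma^{-1}B=I$. The map
$$\Psi(\pi(p),w)=q(p)+B(p)w$$
is injective on $\pi(\Delta)\times\{0\}$. On that set it satisfies $D\Psi^\top\Sigma^{-1}D\Psi=\operatorname{diag}(g,I)$. It is therefore a diffeomorphism on a neighborhood of that set.

Substitute $t=n\Psi(x/R,w/R)$, and let $\mathcal D_p$ be the image of $\{|y|\le\gamma R\}$. The substitution is the same for all $p$, so it preserves $\mathcal E$. It turns $\tilde f_p$ into the density
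$$(2\pi)^{-m/2}a_p(y/R)\,e^{-R^2\mathcal I_p(y/R)}.$$
Here $a_p$ and $\mathcal I_p$ are smooth, $a_p(0)=\sqrt{\det g(c/R)}$, and $\mathcal I_p(h,w)$ equals $\frac12(|h|_c^2+|w|^2)$ to second order.

Let $H_p$ be the linear term of $\ln a_p$ minus the cubic term of $\mathcal I_p$. Taylor's theorem gives $f_p^-\le\tilde f_p^-$ and $\tilde f_p^+\le f_p^+$ in the new coordinates. ∎

## Appendix B. Proof of Lemma 3

Apply Lemma 1 in the arclength coordinate, so that $g=1$. Recall that $\mathcal E(f_1,f_2)=\int\min(f_1,f_2)$. Put the origin midway between the two codewords, and write
$$y=(x,w),\qquad y_\pm=(x\pm s/2,w),\qquad N=1+s+|y|.$$
We may assume $s\le\gamma R$. The common support is then convex and lies between the centered balls of radii $\gamma R/2$ and $\gamma R$.

Replacing $H_{p'}$ by $H_p$ changes the exponent by $O(N^4/R^2)$. Write
$$H_p(y_+)+H_p(y_-)=2H_1(y),\qquad H_p(y_+)-H_p(y_-)=sH_2(y).$$
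As polynomials in $(y,s)$, $H_1$ and $H_2$ have degrees at most three and two. Since $H_p$ is odd, $H_1$ is odd in $y$ and $H_2$ is even in $y$. For either sign in Lemma 1, the minimum of the two densities is
$$\phi(y)\exp\Big(-\frac{s^2}8-\frac s2\Big|x-\frac{H_2}R\Big|+\frac{H_1}R+O\Big(\frac{N^4}{R^2}\Big)\Big).$$

Take $x-H_2/R$ as the new first coordinate. For small $\gamma$ this is a diffeomorphism that moves points by $O(N^2/R)$. The new domain $\mathcal D$ lies between the balls of radii $\gamma R/4$ and $2\gamma R$. Including the Jacobian, the integral becomes
$$2\Phi(-s/2)\,\mathbb E\big[1_{\mathcal D}(Y)e^{X(Y)}\big],\qquad X=H_3/R+O(N^4/R^2).$$
Here $H_3=H_1-xH_2+\partial_xH_2$, and $Y$ has density proportional to $\phi(y)e^{-s|x|/2}$.

The polynomial $H_3$ is odd in $y$, so $\mathbb EH_3(Y)=0$ and $|H_3|\le K|y|N^2$. The norm of $Y$ is stochastically smaller than that of a standard Gaussian vector, so $\mathbb Ee^{|Y|^2/4}\le K$.

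Put $\tau=(1+s)^2/R$. On $\mathcal D$, for small $\gamma$,
$$|X|\le K\big(\tau|y|+|y|^3/R+\tau^2+|y|^4/R^2\big)\le K\tau^2+|y|^2/8.$$
The expectation is therefore $\exp(O(1+\tau^2))$. If $\tau\le1$, we also have
$$|e^X-1-H_3/R|\le K\tau^2(1+|y|)^8e^{|y|^2/8}\quad\text{on }\mathcal D.$$
The complement of $\mathcal D$ contributes $O(e^{-bn})$ to $\mathbb E[1+H_3/R]=1$. So in this case the expectation is also $1+O(\tau^2)$. Together, the two estimates give $\exp(O(\tau^2))$ for all $\tau$.

Finally, the additive term in (7) is at most $\Phi(-s/2)/n$ when $s/R$ is small enough. ∎

## Appendix C. Proof of Lemma 5

Dilate by $1/a$, rename $R/a$ as $R$, and put $\alpha=a^2$. Let $\Lambda$ be the hexagonal lattice whose Voronoi cell $V$ has area one. Define
$$T(C)=\int_{R\Delta}\max_{c\in C}e^{-\alpha|x-c|_x^2/2}\,d\nu,\qquad T_0=JR^2\int_Ve^{-\alpha|w|^2/2}\,dw.$$
We need $|C|\le JR^2+O(R)$ and $T(C)\ge T_0-O(R)$, uniformly in $0<\alpha\le a_0^2$.

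*Step 1: nearly aligned charts.* Subdivide $Q_0=[0,R)^2$ dyadically down to the level $j_*$ with $8^{j_*}\le R<8^{j_*+1}$. The finest squares have side of order $4^{j_*}\asymp R^{2/3}$.

Give each square $Q$ a chart $\psi_Q$ of the form (8) at its center, working downward from $Q_0$. Let $Q'$ be a child of a square $Q$ of level $j$. By (9) and the polar decomposition, we can choose its matrix $F$ within $O(4^{-j})$ of $D\psi_Q$ at the center of $Q'$. The constant second derivatives of the two charts differ by $O(2^{-j}/R)$. Hence
$$D\psi_{Q'}-D\psi_Q=O(4^{-j})\quad\text{within distance }O(2^{-j}R)\text{ of }Q. \tag{17}$$

Let $\psi^x$ be the chart of the finest square containing $x$. Let $\mathcal H_j$ be the union of the grid lines of level $j$, and put
$$d(x)=\min_{0\le j\le j_*}\big(4^j+\operatorname{dist}(x,\mathcal H_j)\big).$$
This function is $1$-Lipschitz, and $1\le d\le KR^{2/3}$. Integrating across the $O(2^j)$ lines of each level gives
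$$\int_{Q_0}\frac{\ln(ed)}{d^2}\le KR\sum_j(j+1)2^{-j}=O(R),\qquad\int_{Q_0}\frac1d=O(R^{4/3}\ln R). \tag{18}$$

Suppose that $x,x'\in Q_0$ and $|x-x'|\le d(x)/2$. If they are first separated at level $j$, then the segment between them meets $\mathcal H_j$, so $d(x)\le2\cdot4^j$. Summing (17) from their common ancestor shows that, on $B(x,d(x))$,
$$D(\psi^{x'}-\psi^x)=O(1/d(x)),\qquad D^2(\psi^{x'}-\psi^x)=O(1/d(x)^2). \tag{19}$$
The second bound follows from the first because the charts are quadratic.

*Step 2: gluing the charts modulo $\Lambda$.* Choose a maximal family of disjoint balls $B(x_k,d_k/100)$, with $x_k\in Q_0$ and $d_k=d(x_k)$. Since $d$ is Lipschitz, the balls of radii $d_k/40$ cover $Q_0$, and those of radii $d_k/20$ have bounded overlap. Take smooth cutoffs $\chi_k$ that equal one on the former and are supported in the latter, with $D^i\chi_k=O(d_k^{-i})$ for $i\le2$.

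Let $\beta_1,\beta_2$ be a basis of $\Lambda$, with dual basis $\beta_1^*,\beta_2^*$. Let the $\xi_{ik}$ be independent and uniform on the complex unit disc. For $t=1\pm R^{-1/2}$, define
$$Z_i(x)=\sum_k\xi_{ik}\chi_k(x)e^{2\pi\mathrm it\langle\beta_i^*,\psi^{x_k}(x)\rangle},\qquad\omega(x)=d(x)\min_i|Z_i(x)|.$$
Where $\omega>0$, put
$$u(x)=\sum_{i=1}^2\frac{\arg Z_i(x)}{2\pi}\,\beta_i\in\mathbb R^2/\Lambda.$$

Near a point $x$, factor $e^{2\pi\mathrm it\langle\beta_i^*,\psi^x\rangle}$ out of $Z_i$. By (19), the other factor is $O(1)$, and its first two derivatives are $O(1/d)$ and $O(1/d^2)$. Hence $\omega$ is $K$-Lipschitz on $Q_0$, and
$$Du(x)=tD\psi^x(x)+O(1/\omega),\qquad D^2u(x)=O(\omega^{-2}+1/R). \tag{20}$$

At each point some $\chi_k$ equals one. Conditioning on the other coefficients gives $\mathbb P[|Z_i(x)|\le s]\le s^2$. It follows that $\mathbb E\min\{1,\omega^{-2}\}=O(d^{-2}\ln(ed))$ and $\mathbb E\,\omega^{-1}=O(1/d)$. With $\tau=\min\{1,\omega^{-2}\}+1/R$, (18) yields
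$$\mathbb E\int_{Q_0}\tau=O(R),\qquad\mathbb E\int_{Q_0}\omega^{-1}=O(R^{4/3}\ln R). \tag{21}$$

*Step 3: a random codebook.* Let $\mathcal G=\{x\in\operatorname{int}R\Delta:\omega(x)>\omega_0\}$, where $\omega_0$ is a large constant. By (21), $\mathbb E\nu(\mathcal G)=JR^2-O(R)$. On $\mathcal G$, (9) and (20) give
$$\Theta:=Du\,g(x/R)^{-1}Du^\top-I=(t^2-1)I+O(\omega^{-1}+R^{-2/3}).$$
In particular, $|\Theta|\le1/2$ and $|\Theta|^2=O(\tau)$. Moreover,
$$\mathbb E\int_{\mathcal G}\operatorname{tr}\Theta\,d\nu=2(t^2-1)\,\mathbb E\nu(\mathcal G)+O(R^{4/3}\ln R).$$
The first term has order $R^{3/2}$, so the two values of $t$ give opposite signs. Choose between them at random so that
$$\mathbb E\int_{\mathcal G}\operatorname{tr}\Theta\,d\nu=0. \tag{22}$$

Let $U$ be independent and uniform on $\mathbb R^2/\Lambda$, and put $C=\{x\in\mathcal G:u(x)=U\}$. The area formula and the inequality of arithmetic and geometric means give
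$$\mathbb E|C|=\mathbb E\int_{\mathcal G}\sqrt{\det(I+\Theta)}\,d\nu\le\mathbb E\int_{\mathcal G}\big(1+\tfrac12\operatorname{tr}\Theta\big)d\nu\le JR^2.$$

To bound $T(C)$, fix a constant $r$ such that $|Du^{-1}w|\le r/2$ whenever $w\in V$ and $|\Theta|\le1/2$. Consider $x\in R\Delta$ with $\omega(x)>2\omega_0$ and at distance more than $r$ from the boundary. The other points have expected area $O(R)$. For large $\omega_0$, we have $\omega\ge\omega(x)/2$ on the closed ball of radius $r$ about $x$. That ball lies in $\mathcal G$, and $D^2u=O(\tau(x))$ on it.

Let $w\in V$ represent $U-u(x)$. Given the coefficients and $t$, it is uniform on $V$. Using a local lift of $u$, the map
$$h\mapsto h-Du(x)^{-1}\big(u(x+h)-u(x)-w\big)$$
is a contraction of $\{|h|\le r\}$. Its fixed point gives a codeword $c=x+Du(x)^{-1}w+O(\tau)$, for which
$$|x-c|_x^2=w^\top(I+\Theta)^{-1}w+O(\tau)=|w|^2-w^\top\Theta w+O(\tau).$$

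By sixfold symmetry, $\int_Vww^\top e^{-\alpha|w|^2/2}dw$ is a multiple of $I$. Averaging over $w$ therefore gives
$$\int_Ve^{-\alpha|x-c|_x^2/2}\,dw=\int_Ve^{-\alpha|w|^2/2}\,dw+\kappa_\alpha\operatorname{tr}\Theta+O(\tau),$$
with a bounded constant $\kappa_\alpha$. Integrating over $x$ and using (21) and (22), we obtain $\mathbb ET(C)\ge T_0-O(R)$.

*Step 4: a deterministic codebook.* Put $M=\lceil JR^2\rceil$. The largest value of $T$ on $N$ points is strictly increasing in $N$ and is at most $JR^2$. As $\mu$ decreases to zero, the sizes of the maximizers of $T(C)-\mu|C|$ increase from zero to infinity. So for some $\mu>0$ there are maximizers $C_0,C_1$ with $|C_0|\le M\le|C_1|$. Call the maximum $T_\mu$. Comparison with the empty set gives $\mu\le1$.

Sweep a line of generic direction across the triangle. Let $C'$ consist of $C_1$ on its left and $C_0$ on its right, and let $C''$ be the complementary choice. The size of $C'$ changes by at most one at a time. We can therefore stop, away from all codewords, when $|C'|=M$. Add to both sets a $1$-net of the part of the line inside $R\Delta$, using $O(R)$ points.

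If $x$ and a codeword $c$ lie on opposite sides, some net point $c'$ satisfies $|x-c'|_x\le|x-c|_x+K$. At distance $s$ from the line, the integrand of $T$ thus loses at most $K\sqrt\alpha\,e^{-b\alpha s^2}$. The total loss is $O(R)$, uniformly in $\alpha$.

Consequently, the values of $T-\mu|\cdot|$ at $C'$ and $C''$ sum to at least $2T_\mu-O(R)$. Neither exceeds $T_\mu$, so
$$T(C')\ge T_\mu+\mu M-O(R)\ge\mathbb ET(C)+\mu\big(M-\mathbb E|C|\big)-O(R)\ge T_0-O(R).$$
Since $|C'|\le JR^2+O(R)$, this proves the lemma. ∎
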